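# When does sampling by half-denoising have a stationary distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise-corrected Langevin algorithm and its special case, half-denoising, use the score function of the data at a single noise level $\sigma$. The step size cannot be smaller than $\sigma^2/2$, so stability cannot be obtained by shrinking it. Here, we ask whether the iteration has a stationary distribution at all. We prove geometric convergence for every data distribution with $\mathbb E\exp(|x-\mathbb Ex|^2/2\sigma^2)<\infty$, without any smoothness or convexity assumption. The constant in the exponent is the best possible one that does not depend on the dimension. In dimension $d$, a stationary distribution still exists if the constant is lowered by a fraction $e^{-Cd}$, but if it is lowered by a fraction $e^{-d/C}$, the iterates can tend to infinity. We also construct a density on the real line, with tails arbitrarily close to Gaussian, for which the algorithm diverges at every noise level and every admissible step size. The score is exact in all these examples.

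## 1 Introduction

Denoising score matching estimates the score function of data corrupted by Gaussian noise (Vincent, 2011). Hyvärinen (2025) proposed a Langevin-type algorithm which corrects for this noise to first order. Its simplest version alternates between adding noise and taking half of a denoising step. He proved convergence for Gaussian data, and analyzed one iteration for more general data. Beyler and Bach (2025) gave further bounds for one denoising step.

To use the algorithm as an MCMC method, we need its iterates to settle into some distribution. There are good reasons to expect that they always do. The Langevin diffusion being discretized has a stationary distribution, whatever the data. Its discretization is classically known to explode when the energy has large curvature (Roberts and Tweedie, 1996), but Gaussian noise bounds the curvature from above by $1/\sigma^2$. Half-denoising uses only one quarter of the step size that this bound permits.

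Here, we show that the expectation is false, and we find the tail condition under which it becomes true. The dividing line is where the tails of the data are as light as those of the noise. On the lighter side, no further assumption is needed. On the heavier side, the finite step can turn the data distribution into a ratchet, which carries the iterates towards ever less probable points. In dimension $d$, this first becomes possible at a relative distance $e^{-\Theta(d)}$ from the dividing line.

## 2 Background

### 2.1 Score function and denoiser

Let the data $x$ have an arbitrary distribution $p$ on $\mathbb R^d$, and let $y=x+\sigma n$ with $n\sim\mathcal N(0,I)$. Up to a constant, the energy of the noisy data is
$$U(y)=-\log\int e^{-|x-y|^2/2\sigma^2}\,p(dx).$$
The noisy-data score function is $\Psi=-\nabla U$. By the Tweedie–Miyasawa formula (Robbins, 1956; Miyasawa, 1961), the optimal denoiser is
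$$m(y)=\mathbb E\{x\mid y\}=y+\sigma^2\Psi(y).$$
The function $|y|^2/2\sigma^2-U(y)$ is a log-Laplace transform, and thus convex. Hence $\nabla^2U\preceq I/\sigma^2$.

### 2.2 Noise-corrected Langevin algorithm

Given a step size $\mu\ge\sigma^2/2$, the algorithm of Hyvärinen (2025) is
$$y_t=x_t+\sigma n_t,\qquad x_{t+1}=y_t+\mu\Psi(y_t)+\sqrt{2\mu-\sigma^2}\,\nu_t, \tag{1}$$
where $n_t,\nu_t$ are independent standard Gaussian vectors. Half-denoising is the case $\mu=\sigma^2/2$. As observed in that paper, the noisy iterates follow the ordinary Langevin iteration
$$y_{t+1}=T(y_t)+w_t,\qquad T(y)=y+\mu\Psi(y),\qquad w_t\sim\mathcal N(0,2\mu I). \tag{2}$$

The two updates in (1) map the stationary distributions of each chain to those of the other. They also transfer convergence in total variation, so it is enough to study (2). If $\mu\ge2\sigma^2$, there is no stationary distribution even when $p$ is a point mass. The range of interest is therefore
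$$\sigma^2/2\le\mu<2\sigma^2. \tag{3}$$

### 2.3 Stationary distributions

The transition kernel $P$ of (2) has a positive, continuous density. For such a kernel, the following facts hold (Meyn and Tweedie, 2009, Chapters 10 and 13–15). Let $B$ be a closed ball.

- **(F1)** If the expected return time to $B$ is bounded over starting points in $B$, there is a unique stationary distribution $\rho$. The chain converges to it in total variation from every starting point.
- **(F2)** If a continuous $V\ge1$ satisfies $PV\le aV+b1_B$ with $a<1$, the same conclusion holds. Moreover, $\int V\,d\rho\le b/(1-a)$, and $\|P^t(y,\cdot)-\rho\|_{TV}\le CV(y)r^t$ for some $C<\infty$ and $r<1$.

We say that the algorithm *diverges* if $|x_t|\to\infty$ almost surely from every starting point. It then has no stationary distribution.

## 3 Stability of the noise-corrected Langevin algorithm

We measure the tails of the data against those of the noise by
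$$M(c)=\mathbb E\exp\Big(\frac{c\,|x-\mathbb Ex|^2}{2\sigma^2}\Big).$$

### 3.1 Semi-heuristic argument

We first describe the mechanisms informally, for centered data. The proofs do not rely on this subsection.

If $M(1)$ is finite, Jensen's inequality essentially confines $m(y)$ to the ball whose diameter is the segment from $0$ to $y$. A step towards such a point cannot increase the norm, which suggests stability.

To see how stability can fail, suppose the energy of the data is a sawtooth. From left to right, it jumps up by a large amount $H$, descends along a long linear ramp, and then repeats. Noise rounds each jump into a parabola of curvature $1/\sigma^2$, while the ramps stay linear.

On a ramp the drift is constant, so discretization is harmless. Climbing it has probability about $e^{-H}$. In a parabola, half-denoising has stationary variance $\frac43\sigma^2$ instead of $\sigma^2$, so climbing it has probability about $e^{-3H/4}$. The chain therefore moves to the right, even if each tooth is placed slightly higher than the previous one.

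The dimension matters because, close to $c=1$, wells of $U$ at well-separated radii must lie in nearly orthogonal directions or at obtuse angles. There are only $O(d)$ such directions. For $c=1-\epsilon$, a direction can be reused once the radius has grown by a factor of about $1/\epsilon$. An unbroken ratchet thus needs $d$ of order $\log(1/\epsilon)$.

### 3.2 Rigorous analysis

All results are proven in the Appendix. The first gives a stability condition which is valid in every dimension.

**Theorem 1.** *Assume (3) and $M(1)<\infty$. Then the algorithm has a unique stationary distribution $\pi$. There is $r<1$ such that, from every starting point,*
$$\|\mathrm{Law}(x_t)-\pi\|_{TV}\le C(x_0)\,r^t.$$

The data need not have a density, and the denoiser need not be Lipschitz. Our main result determines how far the condition can be weakened.

**Theorem 2.** *Assume (3). There is a constant $C$, depending only on $\mu/\sigma^2$, such that the following holds for every $d\ge1$.*

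*(a) If $M(1-e^{-Cd})<\infty$, the algorithm has a unique stationary distribution, and converges to it in total variation from every starting point.*

*(b) There is a data distribution on $\mathbb R^d$ with $M(1-e^{-d/C})<\infty$ for which the algorithm diverges.*

Let $c_d$ be the infimum of those $c$ for which $M(c)<\infty$ guarantees a stationary distribution in dimension $d$. The theorem says that
$$1-c_d=e^{-\Theta(d)}.$$
In particular, the constant $1$ in Theorem 1 is the best dimension-free constant. Also $c_1>0$, so sub-Gaussian data can cause divergence already on the real line.

For sub-Gaussian data, Theorem 1 shows that a large enough noise level restores stability. For slightly heavier tails, no choice of the parameters need help.

**Theorem 3.** *Let $\psi:[1,\infty)\to(0,\infty)$ be continuous, with $\psi(x)=o(x^2)$. There is a density $p(x)\le Ce^{-\psi(x)}$ on $[1,\infty)$ for which the algorithm diverges for every $\sigma>0$ and every $\mu\ge\sigma^2/2$.*

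### 3.3 Special case: The score of a training set

On a training set of $N$ points, the exact minimizer of denoising score matching is the noisy-data score of the empirical distribution. By Theorem 1, the algorithm then has a stationary distribution $\pi_N$. The threshold nevertheless remains visible.

**Corollary 1.** *Assume (3), and draw the training points independently from $p$.*

*(a) If $M(1)<\infty$, then almost surely $\pi_N\to\pi$ weakly.*

*(b) If $p$ is a distribution from Theorem 2(b) or Theorem 3, then almost surely $\pi_N(B)\to0$ for every ball $B$. In particular, $\|\pi_N-p\|_{TV}\to1$.*

In case (b), the sampler spends almost all of its time far in the tails of the data, even though the estimated score converges to the true one.

## 4 Related methods and future directions

General results on the ergodicity of the Langevin algorithm assume an inward drift or convexity at infinity (Roberts and Tweedie, 1996; Renaud et al., 2025). For denoiser-based sampling, Laumont et al. (2022) assume a Lipschitz denoiser and add a term which pulls the iterates towards a compact set. Theorem 1 derives an inward drift from one moment of the data, with the algorithm unchanged. Theorem 2(a) applies even when $U$ has local minima arbitrarily far away. Since our proofs concern (2), the results also apply to the overdamped walk in walk-jump sampling (Saremi and Hyvärinen, 2019) with the same step sizes.

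The closest earlier threshold concerns functional inequalities. Wang and Wang (2016) proved a log-Sobolev inequality for the noisy data when the sub-Gaussian scale of the data is below $\sigma$. Block et al. (2022) showed that the inequality can fail above $\sigma$. These results describe the speed of the diffusion, which has a stationary distribution on both sides of the threshold. Transferring a log-Sobolev inequality to the algorithm, as in Vempala and Wibisono (2019), requires a step size that is small relative to the constant in the inequality. In general, (1) does not allow this.

Lee et al. (2022) and Cao et al. (2026) showed that Langevin sampling can fail because of errors in the score. Our examples have no such error. They exploit the irreversibility caused by discretization, which was studied by Katsoulakis et al. (2014). The asymmetric sawtooth is borrowed from Brownian ratchets (Reimann, 2002), and the comparison of exit costs from Freidlin and Wentzell (1998). The curve in Theorem 2(b) uses the snowflake embedding of Assouad (1983).

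We have not determined $c_d$ exactly in any dimension. Another open question is whether Theorem 1 extends to underdamped variants of the algorithm.

## 5 Conclusion

Gaussian noise removes the classical instability of the Langevin algorithm, but a second instability remains, which accumulates over many wells of the energy. It cannot occur when the tails of the data are lighter than those of the noise. In high dimensions, it can occur as soon as they are heavier by an exponentially small margin. Since noise correction ties the step size to the noise level, this is a limitation of the method itself, even with an exact score.

## Appendix A: Proof of Theorem 1

Throughout the appendices, we divide the data by $\sigma$ and write $\mu$ for $\mu/\sigma^2$. Thus the noise level is one and $T(y)=(1-\mu)y+\mu m(y)$. In Appendices A and B we also translate the data so that $\mathbb Ex=0$.

Define the convex function
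$$\phi(y)=\log\int e^{x\cdot y-|x|^2/2}p(dx)=|y|^2/2-U(y),\qquad\nabla\phi=m.$$
Changing measure to the posterior gives
$$M(c)=e^{\phi(y)}\,\mathbb E\{e^{(1+c)|x|^2/2-x\cdot y}\mid y\}.$$
By Jensen's inequality,
$$\phi(y)+\tfrac{1+c}2|m(y)|^2\le y\cdot m(y)+\log M(c). \tag{4}$$

Let $S$ be the linear span of the support of $p$. The projections of (2) on $S$ and $S^\perp$ are independent chains. On $S^\perp$ we have $T(y)=(1-\mu)y$, with $|1-\mu|<1$.

For a unit vector $e\in S$, the variable $e\cdot x$ is centered and not almost surely zero. Hence $\phi(re)\to\infty$ as $r\to\infty$. The closed convex set $\{y\in S:\phi(y)\le2\}$ contains the origin but no ray from it, so it lies in an open ball of some radius $R$. As $\phi(0)\le0$, convexity gives
$$\phi(y)\ge|y|/R\qquad\text{for }y\in S,\ |y|\ge R. \tag{5}$$
For such $y$, inequality (4) with $c=1$ implies
$$|m(y)-y/2|^2\le|y|^2/4-|y|/R+\log M(1).$$
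Thus $|m(y)-y/2|\le|y|/2-1/(2R)$ for large $|y|$. Since $T(y)=(1-\mu/2)y+\mu(m(y)-y/2)$, we get $|T(y)|\le|y|-\mu/(2R)$.

So each of the two chains satisfies $|T(y)|\le|y|-\delta$ outside a ball, for some $\delta>0$. For $w\sim\mathcal N(0,2\mu I)$, rotation invariance and dominated convergence give $\mathbb Ee^{\lambda(|z+w|-|z|)}\to e^{\mu\lambda^2}$ as $|z|\to\infty$. With $V(y)=e^{\lambda|y|}$ and $0<\lambda<\delta/\mu$, it follows that
$$\limsup_{|y|\to\infty}PV(y)/V(y)\le e^{-\lambda\delta+\mu\lambda^2}<1.$$
Now (F2) applies to both chains. Since $y_0$ is Gaussian, $\mathbb EV(y_0)$ is finite, and the theorem follows. $\square$

## Appendix B: Proof of Theorem 2(a)

Put $\theta=(1-\mu/2)/2$ and $\epsilon=\theta\,256^{-3d}/6000$. It is enough to assume $M(1-\epsilon)<\infty$. The constants in $O(\cdot)$ may depend on $p$, $d$ and $\mu$.

By Jensen's inequality, $\phi\ge-\mathbb E|x|^2/2$. Completing the square in (4) gives
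$$\Big|m(y)-\frac y{2-\epsilon}\Big|\le\frac{|y|}{2-\epsilon}+O(1),\qquad\phi(y)\le\frac{|y|^2}{2(2-\epsilon)}+O(1).$$
Consequently,
$$|T(y)|\le(1+2\epsilon)|y|+O(1),\qquad U(y)\ge|y|^2/5-O(1). \tag{6}$$

**Flat points.** Write $g=\nabla U(y)$. Since $\nabla^2U\preceq I$,
$$U(T(y)+w)-U(y)\le-2\theta\mu|g|^2+(1-\mu)\,g\cdot w+|w|^2/2.$$
We have $2\mu\theta\le1/2$, and a Gaussian integral yields
$$\frac{Pe^{\theta U}(y)}{e^{\theta U(y)}}\le(1-2\mu\theta)^{-d/2}\exp\Big(-\frac{\mu\theta^2|g|^2}{1-2\mu\theta}\Big)\le2^{d/2}e^{-\mu\theta^2|g|^2}. \tag{7}$$
Call $y$ *flat* if the last expression exceeds one. At a flat point, $m(y)=y+O(1)$, so (4) gives
$$\phi(y)\le\epsilon|y|^2/2+O(1+|y|). \tag{8}$$
In particular, large flat points satisfy $|y|^2/3\le U(y)\le2|y|^2/3$.

**Gaps in the energies of flat points.** We claim that for every large $a$, there is $a'\in[a,256^{3d}a]$ such that no flat point has energy in $[a',2a']$.

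Otherwise, choose flat points $z_0,\dots,z_{3d}$ with $U(z_j)\in[256^ja,\,2\cdot256^ja]$. For $i<j$,
$$|z_i|/|z_j|\le2\cdot16^{i-j},\qquad|z_j|/|z_i|\le2\cdot16^{3d}.$$
By convexity,
$$\phi(z_j)\ge\phi(z_i)+m(z_i)\cdot(z_j-z_i)\ge z_i\cdot z_j-|z_i|^2-O(|z_j|).$$
Together with (8), this gives, as $a\to\infty$,
$$\frac{z_i\cdot z_j}{|z_i||z_j|}\le2\cdot16^{i-j}+\epsilon\,16^{3d}+o(1).$$

Write the Gram matrix of the vectors $z_j/|z_j|$ as $G=I+G_+-G_-$, where $G_\pm$ contain the positive and negative parts of the off-diagonal entries. For large $a$, the row sums of $G_+$ are at most $1/2$, so $\|G_+\|\le1/2$. Testing $G\succeq0$ on a nonnegative Perron eigenvector of $G_-$ gives $\|G_-\|\le3/2$. Hence $\|G\|\le3$. But $G$ has rank at most $d$ and trace $3d+1$. This contradiction proves the claim.

**The chain rarely crosses a gap.** Start the chain in a fixed bounded set. For large $n$, take $a=4\theta^{-1}\log n$ and the corresponding $a'$. Stop the chain when $U$ first exceeds $2a'$.

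Before that time, (7) bounds the conditional expected increment of $e^{\theta U(y_t)}$ by $2^{d/2}e^{\theta a'}$ if $U(y_t)<a'$, and by zero otherwise. By Markov's inequality,
$$\mathbb P\{\max_{t\le n}U(y_t)>2a'\}\le\big(O(1)+n2^{d/2}e^{\theta a'}\big)e^{-2\theta a'}=O(n^{-3}). \tag{9}$$

**Returning from below the gap.** By (6), there is a closed ball $B$ about the origin, of radius at least one, outside which $|T(y)|\le2|y|$ and
$$|w+4\epsilon T(y)|\le1\quad\Longrightarrow\quad|T(y)+w|\le(1-\epsilon)|y|.$$
If $U(y)\le2a'$, then $|y|^2\le11a'$. A sequence of at most $k=O(\log\log n)$ such steps therefore leads to $B$.

Apply Lemma 1 in Appendix E with the controls $b_t=-4\epsilon T(y_t)$, set to zero once $B$ is reached. Their cost is
$$\sum_t\frac{|b_t|^2}{4\mu}\le32\epsilon^2\sum_{t\ge0}(1-\epsilon)^{2t}\,11a'\le352\,\epsilon a'\le\tfrac14\log n.$$
So from any point with $U\le2a'$, the chain reaches $B$ within $k$ steps with probability at least $n^{-1/3}$, for large $n$.

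**Putting the results together.** By (9) and the Markov property, the return time $\tau$ to $B$ satisfies
$$\mathbb P\{\tau>n\}\le O(n^{-3})+(1-n^{-1/3})^{\lfloor(n-1)/k\rfloor},$$
uniformly over starting points in $B$. The right-hand side is summable, and (F1) applies. $\square$

## Appendix C: Main proof of Theorems 2(b) and 3

### C.1 A ratchet along a curve

Let $\Gamma:[0,\infty)\to\mathbb R^d$ be a $C^1$ curve with nonvanishing derivative. Let $I$ and $H$ be positive continuous functions, with $I(u)\ge u$ for large $u$. Take $p$ to be the distribution of $\Gamma(u)$, where $u$ has density proportional to
$$\exp\big(-I(u)-H(u)(\lceil u\rceil-u)\big). \tag{10}$$
Thus $I$ is a baseline energy and $H$ is the height of the teeth. Define
$$L_n=|\Gamma'(n)|,\qquad s_n=H(n)/L_n,\qquad K_n=L_n/s_n.$$
Here $L_n$ and $s_n$ approximate the length and the slope of the $n$-th tooth.

**Proposition 1.** *Let $\mu\ge1/2$, and let $\mu<2$ if $d>1$. There are $K_*$ and $\eta>0$, depending only on $\mu$, such that the algorithm diverges whenever the following conditions hold for all large $n$.*

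*(R1) $K_n\ge K_*$, and $\log(K_nI(n))=o(s_n^2)$.*

*(R2) For $|u-n|\le4$,*
$$|\Gamma'(u)-\Gamma'(n)|\le\eta L_n/K_n^2,\qquad|I(u)-I(n)|+|H(u)-H(n)|\le\eta s_n^2.$$

*(R3) For $|u-n|>4$ and $|y-\Gamma(n)|\le2L_n$,*
$$I(u)+|\Gamma(u)-y|^2/2\ge I(n)+L_n^2.$$

*Proof.* Set $\gamma=1/(100(1+\mu))$. We choose a large constant $A$, then $K_*$ large and $\eta$ small, all depending only on $\mu$. Fix a large $n$ and omit it from the notation. Put $D=\sqrt{2K}$ and $H=H(n)=Ks^2$.

**Local coordinates.** Let $e=\Gamma'(n)/L$, and write
$$\frac{y-\Gamma(n)}s=\xi e+\zeta,\qquad\frac{m(y)-\Gamma(n)}s=m_\parallel e+m_\perp,\qquad\zeta,m_\perp\perp e.$$
In these coordinates, the noise is $\bar w_t\sim\mathcal N(0,2\mu s^{-2}I)$. Lemma 2 in Appendix E shows that, for $|\xi|\le K$ and $|\zeta|\le AD$,
$$\begin{aligned}
&|m_\perp|\le\gamma,\qquad|m_\parallel-\xi|\le D+2,\\
&|m_\parallel-\xi-1|\le\gamma&&\text{if }\xi\in[-K+D,-1]\cup[D,K-1],\\
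&|m_\parallel|\le\gamma&&\text{if }\xi\in[-1,D-2].
\end{aligned} \tag{11}$$
The last two lines describe the ramps and the parabola.

Define a tube and its entrance by
$$\mathcal D_n=\{-0.95K\le\xi\le K-1,\ |\zeta|\le AD\},$$
$$\mathcal E_n=\{-2\le\xi\le AD,\ |\zeta|\le AD\}\subset\mathcal D_n.$$
We show that a chain started in $\mathcal E_n$ leaves $\mathcal D_n$ into $\mathcal E_{n+1}$, except with probability $O(e^{-0.04H})$. Put $N=\lceil e^{0.85H}\rceil$.

**The chain leaves the tube by time $N$.** From any point of $\mathcal D_n$, we steer the chain by requiring $|\bar w_t\cdot e-b_t|\le\gamma$. We stop steering if the chain leaves the tube. On a ramp or in the parabola, this tolerance and the error in (11) together change a step by at most $0.01$. The constants in this paragraph depend only on $\mu$.

1. If $D-2<\xi<D$, one control of size at most $2$ moves $\xi$ out of this interval. If $\xi\ge D$, go to step 4.

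2. Now $\xi\le D-2$. Use zero control until $\xi\in[-1,1+\mu]$. While $\xi>1+\mu$, its next value is at most $\xi/2+0.01$. While $\xi<-1$, it increases by $\mu\pm0.01$. This takes $O(K)$ steps, after which one bounded control gives $|\xi|\le\gamma$.

3. Put $a=\max(1-\mu,0)$, and apply the control $aD/(1+a^2)$. This keeps $\xi$ in $[-1,D-2]$. A second control $D/(1+a^2)+O(1)$ then gives $\xi\ge D$.

4. With zero control, $\xi$ exceeds $K-1$ after $O(K)$ further steps.

The function $\mu(1+a^2)$ increases with $\mu$ and equals $5/8$ at $\mu=1/2$. Therefore
$$\sum_t\frac{b_t^2}{4\mu}\le\frac K{2\mu(1+a^2)}+O(\sqrt K)\le0.81K.$$
By (R1), $s\to\infty$. Lemma 1 thus shows that the chain leaves the tube within $O(K)$ steps with probability at least $2^{-O(K)}e^{-0.81H}\ge e^{-0.82H}$. Repeating the attempt, the probability of staying until time $N$ is at most $e^{-H}$, for large $n$.

**The chain leaves at the front.** Except with probability $N2^{d/2}e^{-H}$, we have $|\bar w_t|\le2\sqrt\mu\,D$ for all $t<N$. On this event, (11) shows that each step from the tube, with new coordinates $(\xi',\zeta')$, satisfies
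$$|\xi'-\xi|\le\mu(D+2)+2\sqrt\mu D\le AD-1,$$
$$|\zeta'|\le|1-\mu|AD+\mu\gamma+2\sqrt\mu D\le AD-1,$$
provided $A$ is large enough. The second bound is needed only if $d>1$. It rules out an exit through the side.

Suppose the chain exits at the back at time $t\le N$. Let $t_0<t$ be the last time with $\xi_{t_0}\ge-2$. Then $\xi_{t_0+1}\ge-2-AD\ge-0.05K$, and all later steps before the exit start on a ramp. Hence
$$\sum_{j=t_0+1}^{t-1}\big(\mu(1-\gamma)+\bar w_j\cdot e\big)\le-0.9K.$$
For each fixed $t_0$, the exponential of $-(1-\gamma)s^2$ times this partial sum is a martingale of mean one. By the maximal inequality and a union bound over $t_0$, the event has probability at most $Ne^{-0.9(1-\gamma)H}=O(e^{-0.04H})$.

In the remaining case, the exit point has $K-1<\xi\le K+AD-2$ and $|\zeta|\le AD-1$. By (R2), passing to the coordinates of tooth $n+1$ changes $\xi$ into $\xi-K+O(\eta)$, and changes $|\zeta|$ by $O(\eta)$. So the exit point lies in $\mathcal E_{n+1}$.

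**Putting the results together.** By (R1), $H(n)/\log n\to\infty$, so the failure probabilities are summable. For a large $n_0$, a chain started in $\mathcal E_{n_0}$ passes through all later tubes in order with probability at least $1/2$. The tubes move to infinity, by (R3) with $u=0$.

The set $\mathcal E_{n_0}$ has positive volume. The probability that $|y_t|\to\infty$ is therefore bounded away from zero on every bounded set of starting points. By Lévy's zero-one law, it equals one. Finally, if $x_t$ visited some ball infinitely often, so would $y_t=x_t+n_t$, by the conditional Borel–Cantelli lemma. Thus $|x_t|\to\infty$. $\square$

We will use a sufficient condition for the inequality in (R3). With $\Delta=|\Gamma(u)-\Gamma(n)|$, it is enough that
$$\Delta\ge3.9L_n\qquad\text{and}\qquad I(n)-I(u)\le\Delta^2/25. \tag{12}$$
Indeed, the first inequality implies $(\Delta-2L_n)^2/2\ge L_n^2+\Delta^2/25$.

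### C.2 The real line

Let $k\ge6$ be a $C^1$ function on $[1,\infty)$ with $0\le xk'(x)\le1$. Solve
$$x'(u)=x\,k(x)^{-3},\qquad x(0)=1,$$
and set
$$I=x^2k(x)^{-6},\qquad H=x^2k(x)^{-7}.$$
Let the data be $x(u)$, with $u$ distributed as in (10). Since $k=O(\log x)$ at infinity, $x(u)$ grows faster than any power of $u$. The density of the data is at most $Ce^{-x^2/k(x)^6}$.

At noise level $\sigma$, the rescaled curve is $\Gamma=x/\sigma$. Evaluating $x$ and $k$ at $u=n$, we have
$$L_n=xk^{-3}/\sigma,\qquad s_n=\sigma xk^{-4},\qquad K_n=k/\sigma^2.$$
We check the conditions of Proposition 1, assuming that $k$ is eventually large enough in terms of $\sigma$ and $\mu$.

Condition (R1) is immediate. For $|u-n|\le4$, the logarithmic derivatives of $\Gamma'$, $I$ and $H$ with respect to $u$ are $O(k^{-3})$. So $\Gamma'$ changes by $O(L_nk^{-3})$, while $I$ and $H$ change by $O(x^2k^{-9})$. This gives (R2).

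For $|u-n|>4$, monotonicity of $\Gamma$ and (R2) give $\Delta\ge3.9L_n$. Moreover, $0\le dI/dx\le2xk^{-6}$, and this upper bound is nondecreasing in $x$. Hence $I(n)-I(u)\le2\sigma^2k^{-3}L_n\Delta$, which gives (12).

To prove Theorem 3, let $k(x)\to\infty$ so slowly that $x^2/k(x)^6\ge\psi(x)$ for large $x$. The conditions then hold for every $\sigma$ and every admissible $\mu$. $\square$

Taking instead $\sigma=1$ and a large constant $k$, we obtain a divergent example with $M(k^{-6})<\infty$. We use it below for small dimensions.

### C.3 High dimensions

Fix $\epsilon\in(0,1/4)$. We construct a divergent example with $M(1-2\epsilon)<\infty$ in dimension $O(\log(1/\epsilon))$. During the construction, $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ are absolute.

**A fast curve on the sphere.** Let $f_0,f_1,f_2$ be the standard basis of $\mathbb C^3$. For an integer $J$, put $\Lambda=16^J$ and
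$$z(v)=\frac12\sum_{j=0}^J16^{-j}\exp(i\,256^jv/2)\,f_{j\bmod3}.$$
Then $|z|\le8/15$, $|z'|\le C\Lambda$ and $|z''|\le C\Lambda^3$.

Let $\delta=|v-\tilde v|\in(0,2]$, and let $j\le J$ be the largest index with $256^j\delta\le2$. Term $j$ contributes at least $0.95\cdot16^j\delta/4$ to the increment of its coordinate. The lower terms in that coordinate contribute at most $0.001\cdot16^j\delta/4$. Higher terms exist only if $j<J$, and contribute at most $16^{-j}/4095\le0.13\cdot16^j\delta/4$. Thus $|z(v)-z(\tilde v)|\ge16^j\delta/5$, and so
$$|z(v)-z(\tilde v)|^2\ge c\min(\delta,\Lambda^2\delta^2). \tag{13}$$

Lift $z$ to the unit vector $Z=(z,\sqrt{1-|z|^2})\in\mathbb R^7$. Any two values of $Z$ have a positive inner product.

Next, fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(v-l)^2=1$. For an integer $Q\ge4$ and the standard basis $e_0,\dots,e_{Q-1}$ of $\mathbb R^Q$, define
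$$\omega(v)=\sum_{l\in\mathbb Z}\chi(v-l)\,e_{l\bmod Q}\otimes Z(v)\in\mathbb R^{7Q}.$$
This is a unit vector, and $\omega(v)\cdot\omega(\tilde v)\le Z(v)\cdot Z(\tilde v)$. Hence $\omega$ also satisfies (13). Furthermore,
$$|\omega'|\asymp\Lambda,\qquad|\omega''|\le C\Lambda^3,\qquad\omega(v)\cdot\omega(\tilde v)=0\ \text{ if }2\le|v-\tilde v|\le Q-2. \tag{14}$$

**The data distribution.** Choose $h>0$ small, and then $\kappa\in(0,1)$ small, both depending only on $\mu$. Put
$$Q=4+\lceil\kappa^{-1}\log(8/\epsilon)\rceil,$$
and finally take $\Lambda$ large, depending also on $\epsilon$. The dimension $7Q$ does not depend on $\Lambda$.

With $v=hu/\Lambda^2$, define
$$R(u)=e^{\kappa v},\qquad\Gamma(u)=R(u)\omega(v),\qquad I=\tfrac{1-\epsilon}2R^2,\qquad H=|\Gamma'|^2/K_*.$$
By (10), $\mathbb Ee^{a|x|^2/2}$ is finite for every $a<1-\epsilon$. In particular, $M(1-2\epsilon)<\infty$.

**Conditions (R1) and (R2).** Write $R=R(n)$. We have
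$$K_n=K_*,\qquad L_n\asymp hR/\Lambda,\qquad s_n=L_n/K_*.$$
Since $R$ grows exponentially in $n$, (R1) holds.

By (14), $|\Gamma''|\le Ch|\Gamma'|$. For $|u-n|\le4$, the relative changes of $\Gamma'$ and $H$ are therefore $O(h)$. The change of $I$ is
$$O(\kappa hR^2/\Lambda^2)=O(\kappa K_*^2/h)\,s_n^2.$$
Choosing first $h$ and then $\kappa$ small gives (R2).

**Condition (R3).** Let $|u-n|>4$, and put $\delta=h|u-n|/\Lambda^2$. There are three cases.

*Case $\delta\le2$.* Let $c_1$ be a small absolute constant. If $\delta\le c_1/\Lambda^2$, the bound on $\Gamma''$ gives $\Delta\ge0.99|u-n|L_n$. Otherwise, (13) gives
$$\Delta^2\ge R(u)R\,|\omega(hu/\Lambda^2)-\omega(hn/\Lambda^2)|^2\ge c\,\delta R^2.$$
For small $h$, both alternatives imply $\Delta\ge3.9L_n$ and $\Delta^2\ge ch\delta R^2$. Since $|I(u)-I(n)|\le C\kappa\delta R^2$, condition (12) holds for small $\kappa$.

*Case $\delta>2$ and $u>n$.* For large $\Lambda$,
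$$I(u)\ge e^{4\kappa}I(n)\ge I(n)+\kappa R^2\ge I(n)+L_n^2.$$

*Case $\delta>2$ and $u<n$.* By (14) and the choice of $Q$, either $\Gamma(u)\perp\Gamma(n)$ or $R(u)\le\epsilon R/8$. In both situations, $\Delta\ge(1-\epsilon/8)R$. For large $\Lambda$, we have $2L_n\le\epsilon R/8$, and so
$$|\Gamma(u)-y|^2/2\ge(1-\epsilon/4)^2R^2/2\ge I(n)+\epsilon R^2/4\ge I(n)+L_n^2.$$

**Putting the results together.** Proposition 1 gives divergence in dimension $7Q$. Appending zero coordinates to the data leaves the original coordinates of the chain unchanged. Thus for all $d\ge d_0(\mu)$, we have a divergent example with $M(1-e^{-d/C(\mu)})<\infty$.

For $d<d_0$, use the example at the end of Section C.2, and increase $C(\mu)$ until $1-e^{-d_0/C(\mu)}\le k^{-6}$. This proves Theorem 2(b). $\square$

## Appendix D: Proof of Corollary 1

Use the subscript $N$ for quantities defined by the empirical distribution. By the law of large numbers, almost surely $\phi_N\to\phi$ on a countable dense set. By convexity, $\phi_N\to\phi$ and $T_N\to T$ locally uniformly.

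Let $\rho_N$ be the stationary distribution of the noisy chain, and let $\rho_\infty$ be a vague limit of a subsequence. For a continuous $f\ge0$ with compact support, along this subsequence,
$$\int f\,d\rho_\infty=\lim\int P_Nf\,d\rho_N\ge\int Pf\,d\rho_\infty.$$
So $\rho_\infty P\le\rho_\infty$. The two measures have the same finite mass, and hence $\rho_\infty$ is invariant.

In case (b), this forces $\rho_\infty=0$. Thus $\rho_N(B)\to0$ for every ball $B$. Since $\rho_N$ is $\pi_N$ convolved with a fixed Gaussian, the same holds for $\pi_N$.

In case (a), put the origin at the true mean. The empirical average of $e^{|x|^2/2}$ converges to $M(1)$, so (4) holds for $\phi_N$ with a constant independent of $N$. Local uniform convergence, convexity and $\phi_N(0)\le0$ give (5) for all large $N$. The drift bounds of Appendix A are therefore uniform in $N$, and $(\rho_N)$ is tight by (F2). By uniqueness, $\rho_N\to\rho$ weakly. Applying the second update in (1) gives $\pi_N\to\pi$. $\square$

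## Appendix E: Lemmas used in Theorems 2 and 3

**Lemma 1.** *Let $w_1,\dots,w_k$ be $\mathcal N(0,vI)$ vectors, each independent of the past. Let $b_t$ be determined by the past before $w_t$, and let $\mathcal A$ be the event that $|w_t-b_t|\le r$ for all $t\le k$. If $\sum_t|b_t|^2/(2v)\le\beta$ on $\mathcal A$, then*
$$\mathbb P(\mathcal A)\ge q^ke^{-\beta},\qquad q=\mathbb P\{|w_1|\le r\}.$$

*Proof.* Shift the Gaussian density and use the symmetry of the ball. This shows that the conditional probability of $|w_t-b_t|\le r$ is at least $qe^{-|b_t|^2/2v}$. By successive conditioning,
$$\mathbb E\prod_{t\le k}e^{|b_t|^2/2v}\,1\{|w_t-b_t|\le r\}\ge q^k.$$
The product is at most $e^\beta1_{\mathcal A}$. $\square$

**Lemma 2.** *Fix $A>0$ and $\gamma\in(0,1)$. If (R1)–(R3) hold with $K_*$ large enough and $\eta$ small enough, depending only on $A$ and $\gamma$, then (11) holds for all large $n$.*

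*Proof.* All estimates are uniform over $|\xi|\le K$ and $|\zeta|\le AD$. For large $K_*$, these points satisfy $|y-\Gamma(n)|\le2L$.

**The nearby part of the curve.** For $|u-n|\le4$, put $r=K(u-n)$. By (R2), $(\Gamma(u)-\Gamma(n))/s$ lies within $4\eta/K$ of $re$. The unnormalized posterior density of $u$ is
$$\exp\big(-I(n)-s^2[F(r)+|\zeta|^2/2+\mathrm{err}]\big),\qquad|\mathrm{err}|\le26\eta,$$
where
$$F(r)=K\lceil r/K\rceil-r+(r-\xi)^2/2.$$
Let $F_*=\inf F$, so that $F_*\le F(\xi)\le K$. On each tooth in $[-4K,4K]$, the function $F$ is $6K$-Lipschitz. Hence $\{F\le F_*+\eta\}$ contains an interval of length $\eta/(12K)$. By (R1), the total posterior mass is at least
$$\exp\big(-I(n)-s^2[F_*+|\zeta|^2/2+27\eta+o(1)]\big). \tag{15}$$
The nearby points with $F>F_*+100\eta$ thus have posterior probability at most $e^{-40\eta s^2}$. Discarding them changes the rescaled mean by $o(1)$.

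**The distant part of the curve.** Put $\Phi(u)=I(u)+|\Gamma(u)-y|^2/2$ and $\lambda=L^2/(4I(n)+4L^2)$. By (R3),
$$e^{-\Phi(u)}\le e^{-I(n)-3L^2/4}\,e^{-\lambda\Phi(u)}\qquad\text{for }|u-n|>4.$$
Since $I(u)\ge u$ for large $u$,
$$\int(1+|\Gamma(u)-y|)\,e^{-\lambda\Phi(u)}du=O(\lambda^{-3/2})=e^{o(s^2)}.$$
We have $L^2=K^2s^2$, whereas $F_*+|\zeta|^2/2\le(1+A^2)K$. By (15), discarding the distant part also changes the rescaled mean by $o(1)$, if $K_*$ is large.

**The minimizers.** It follows that the rescaled denoiser lies within $4\eta/K+o(1)$ of the convex hull of
$$\{re:F(r)\le F_*+100\eta\}.$$
Every such $r$ satisfies $(r-\xi)^2/2\le K+1$. This proves the first line of (11).

Now let $-1\le\xi\le K-1$. On $(-K,0]$, the minimum of $F$ is $\xi^2/2$, attained at $r=0$. On $(0,K]$,
$$F(r)=K-\xi-\tfrac12+\tfrac12(r-\xi-1)^2.$$
On every other tooth, $F\ge F_*+1$.

The difference between the first two infima is $((\xi+1)^2-D^2)/2$. It is at most $-1$ for $\xi\le D-2$, and at least $1$ for $\xi\ge D$. Since $F''=1$ on each tooth, the points with $F\le F_*+100\eta$ lie within $\sqrt{200\eta}$ of $0$ in the first case, and of $\xi+1$ in the second. Translation by $K$ covers $\xi\in[-K+D,-1]$. Taking $\eta$ small proves the remaining lines of (11). $\square$
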